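# WHEN WEAK ERGODICITY IMPLIES STRONG ERGODICITY: EXACT CONDITIONS FOR PARAMETRIC CLASSES OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Anily and Federgruen proved that weak and strong ergodicity coincide for finite chains whose transition probabilities come from certain classes of functions of a decreasing parameter. We determine exactly which classes have this property, among those that contain the constants and are closed under sums and products, for chains with a fixed pattern of zeros. For aperiodic chains, the *square* of every bounded ratio of positive, bounded members must be asymptotically equal to a function of bounded variation. If periodicity is allowed, the same must hold in addition for those members themselves. Whenever the relevant condition fails, we construct a counterexample with at most three states. The exponent two is also sharp for simulated annealing with integer costs and nonmonotone temperatures.

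---

Many randomized algorithms are Markov chains whose transition probabilities depend on a parameter that is driven to zero. Simulated annealing is the best known example. It is often easy to show that such a chain forgets its starting state, and harder to show that its distribution converges. Anily and Federgruen (1987) showed that the second property follows from the first when the transition probabilities belong to a sufficiently regular class of functions. This paper determines how much regularity is needed.

Let $\{P(n)\}_{n=1}^\infty$ be stochastic matrices on $\{1,\dots,N\}$, and put $P^{(m,n)}=P(m)\cdots P(n)$. The chain is *weakly ergodic* if, for every $m$, the differences between the rows of $P^{(m,n)}$ vanish as $n\to\infty$. It is *strongly ergodic* if all these rows converge to one distribution. We call a matrix *aperiodic* if each of its subchains (closed irreducible sets) is aperiodic; it may have several subchains. The chain is *aperiodic* if every limit point of $\{P(n)\}$ is.

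Suppose that $P(n)=\bar P(c_n)$ with $c_n\downarrow0$, that the pattern of zeros is fixed, and that the entries of $\bar P$ lie in a class $F$ closed under sums, differences and products. Theorem 2 of Anily and Federgruen gives two conditions, either of which makes weak ergodicity imply strong ergodicity. The first (RCBV) requires the members of $F$, and their bounded ratios, to have bounded variation. The second (CAM) forces these functions to be monotone near zero.

Say that a positive function has *asymptotically bounded variation* (ABV) if its ratio to some function of bounded variation tends to 1 as $c\downarrow0$. Let $F_+$ consist of the members of $F$ that are positive and bounded near zero. Consider two conditions:

**(A)** Every $f\in F_+$ is ABV.

**(B)** If $f,g\in F_+$ and $f/g$ is bounded near zero, then $(f/g)^2$ is ABV.

Our main result (Theorem 3) applies to any such class that contains the constants. The two ergodicity concepts coincide for all aperiodic chains built from $F$ *if and only if* (B) holds. They coincide for all chains built from $F$ *if and only if* (A) and (B) hold. Thus the ratios in the RCBV condition can be replaced by their squares, and by no higher power. Condition (B) is also necessary and sufficient for $\lim_nP^{(m,n)}$ to exist for all aperiodic chains built from $F$, weakly ergodic or not. For these chains, this answers the multichain question at the end of Anily and Federgruen's paper, with a limit that may depend on $m$.

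Section 1 collects preliminary results. Section 2 constructs the counterexamples, and Section 3 proves the matching convergence theorem. Section 4 treats simulated annealing.

The classical test for strong ergodicity requires weak ergodicity together with $\sum_n|\pi(n+1)-\pi(n)|<\infty$, where $\pi(n)$ is a steady-state distribution of $P(n)$; see Isaacson and Madsen (1976, Chapter V). Anily and Federgruen verify this test by Cramer's rule. Under our conditions the series may diverge, so a different argument is needed. Chiang and Chow (1989), Connors and Kumar (1989), Tsitsiklis (1989), Niemiro (1995) and Niemiro and Pokarowski (1995) analyze in detail the case in which all transition probabilities behave like powers of one small parameter. We know of no earlier necessary and sufficient condition on the class $F$.

Our proof removes one time scale at a time. This strategy is familiar from metastability theory for stationary chains; see Landim and Xu (2016) and Freidlin and Koralov (2017). The latter assume that all ratios of equally long products of rates have limits. Example 4 shows that this assumption is insufficient for our problem. Balancing flows across cuts is an idea used by Connors and Kumar. The step from summable to square summable errors has a classical analogue for linear differential equations, in the theorems of Levinson (1948) and of Hartman and Wintner (1955). The latter theorem needs separated eigenvalues, whereas here several eigenvalues may approach 1 at different speeds.

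## 1. Preliminaries

We write $w\sim b$ if $w/b\to1$.

**Definition 1.** A positive function $w$, defined for small $c>0$, is *ABV* if $w\sim b$ as $c\downarrow0$ for a positive function $b$ of bounded variation on some interval $(0,c_0]$. The same term applies to sequences, and to functions of a time variable $t\to\infty$.

An ABV function has a finite limit, and every function with a finite positive limit is ABV. The property is preserved by products and by sampling along a monotone sequence.

**Definition 2.** A *closed class* is a set $F$ of real functions on $(0,1]$ that contains the constants and is closed under sums and products. An *$F$-chain* is a chain $P(n)=\bar P(c_n)$ such that

(a) $\{c_n\}$ is nonincreasing and tends to zero;

(b) $\bar P(c)$ is stochastic for $c\le c_1$; and

(c) each entry of $\bar P$ is either identically zero or a member of $F$ that is positive on $(0,c_1]$.

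Part (c) includes the regularity condition (5) of Anily and Federgruen. No continuity is assumed.

The ergodic coefficient $\alpha(P)=\min_{i,k}\sum_j\min(P_{ij},P_{kj})$ is at least the smallest entry of any one column of $P$. We use the following standard test.

**Lemma 1** (Isaacson and Madsen, Theorem V.3.2). *A chain is weakly ergodic if it can be divided into consecutive blocks whose products have ergodic coefficients with infinite sum.*

The next lemma shows that a vanishing function fails to be ABV only by rebounding, by a fixed factor, a nonsummable amount. Its proof is a multiplicative version of the truncated variation construction (see Łochowski 2013).

**Lemma 2.** *Let $w>0$ and $w(c)\to0$ as $c\downarrow0$. Then $w$ fails to be ABV if and only if there are $\rho>1$ and a nonincreasing sequence $d_k\to0$ with*
$$w(d_{2k})\ge\rho\,w(d_{2k-1})\quad(k\ge1),\qquad\sum_kw(d_{2k})=\infty.\tag{1}$$

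**Proof.** If (1) holds and $b\sim w$, then $b(d_{2k})-b(d_{2k-1})$ eventually exceeds a fixed positive multiple of $w(d_{2k})$. Hence $b$ has infinite variation.

Suppose that (1) cannot be satisfied. For $\rho>1$ let
$$V(c)=\sup\sum_{k=1}^m\,[w(d_{2k})-\rho\,w(d_{2k-1})],$$
where the supremum is over $m\ge0$ and $c\ge d_1\ge\dots\ge d_{2m}>0$. Then $V(c)\to0$. Otherwise we could discard the nonpositive terms and concatenate infinitely many such finite sequences to obtain (1).

Put $U(c)=\sup_{d\le c}[w(d)+V(d)]$. Clearly $U(c)\ge w(c)+V(c)$. Placing the pair $(c,d)$ in front of a sequence shows that $V(c)\ge U(c)-\rho w(c)$. Thus $b_\rho=U-V$ satisfies $w\le b_\rho\le\rho w$. Both $U$ and $V$ are nondecreasing and vanish at $0+$. We may therefore choose $\gamma_j\downarrow0$ so that the supremum and the variation of $b_{1+1/j}$ on $(0,\gamma_j]$ are at most $2^{-j}$. The function equal to $b_{1+1/j}$ on $(\gamma_{j+1},\gamma_j]$ has bounded variation and is asymptotically equal to $w$. ∎

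A *slowed version* of a chain is obtained by using each $P(n)$ a finite, positive number of times in succession. A slowed version of an $F$-chain is an $F$-chain.

**Lemma 3.** *Let $\{P(n)\}$ be strongly ergodic with limit $\nu$, and let each $P(n)$ have a unique steady-state distribution $\pi(n)$. If $\pi(n)\not\to\nu$, then some slowed version is weakly but not strongly ergodic.*

**Proof.** Choose $n_1<n_2<\cdots$ so that $\pi(n_k)$ stays away from $\nu$, and so that every row of $P^{(n_{k-1}+1,n_k)}$ is within $1/k$ of $\nu$. After $P(n_k)$ insert $m_k$ further copies of it. Take $m_k$ so large that every row of $m_k^{-1}\sum_{l=1}^{m_k}P(n_k)^l$ is within $1/k$ of $\pi(n_k)$.

The new chain is weakly ergodic by Lemma 1. Its distributions just before the insertions tend to $\nu$, while their averages over the insertions do not. ∎

## 2. Weak and Strong Ergodicity: Necessary Conditions

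Throughout this section $F$ is a closed class. Sequences $\{d_k\}$ are started close enough to zero for the stated bounds to hold. We write $\mu_n$ for the distribution in period $n$, so that $\mu_{n+1}=\mu_nP(n)$.

The first two constructions adapt examples of Isaacson and Madsen that are also discussed by Anily and Federgruen.

**Example 1.** Let $f,g\in F_+$, with $f/g$ bounded but without a limit. Take two states with $\bar P_{12}=\kappa f$ and $\bar P_{21}=\kappa g$, where $\kappa>0$ makes both entries at most $1/2$. The steady-state probability of state 2 is $f/(f+g)$. Choose $d_k\downarrow0$ along which it has no limit.

Use $\bar P(d_k)$ so many times that the rows of the resulting power are within $1/k$ of its steady-state distribution, and then pass to $d_{k+1}$. This $F$-chain is weakly but not strongly ergodic.

**Example 2.** Let $f\in F_+$ tend to zero without being ABV. Take $\{d_k\}$ from Lemma 2, put $f_n=f(d_n)$, and let
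$$P(n)=\begin{bmatrix}0&1\\1-f_n&f_n\end{bmatrix}.$$
The probability $x_n=\mu_n(1)$ satisfies $x_{n+1}=(1-x_n)(1-f_n)$. Since $\sum f_n=\infty$, the chain is weakly ergodic.

If $x_n$ converged, its limit would be $1/2$. For some $\delta>0$ and all large $k$, we would then have
$$x_{2k+1}-x_{2k-1}=f_{2k-1}(1-x_{2k-1})-f_{2k}(1-x_{2k})\le-\delta f_{2k}.$$
This is impossible because $\sum f_{2k}=\infty$.

The third construction explains the exponent two. Suppose that a passage requires two successive steps, each with probability of order $r$. The two steps use values of $r$ from different periods. When $r$ oscillates, this passage is on average less likely than a single step with probability of order $r^2$. The next lemma captures this effect.

**Lemma 4.** *Let $0<\tau_n\le1$. Divide the periods into consecutive stretches, each with $1\le\sum\tau_n\le2$. Let $r_n=R_k>0$ on the $k$th stretch, where $R_{2k}\ge\rho R_{2k-1}$ for some $\rho>1$, and $\sum R_{2k}^2=\infty$. Write $\langle a,b\rangle=\sum_{n\le M}\tau_na_nb_n$ and $\|a\|^2=\langle a,a\rangle$. Then no sequences $u,y$ satisfy*
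$$y_{n+1}-y_n=\tau_n(u_n-y_n),\qquad\|u-r\|=o(\|r\|),\qquad\langle r,r-y\rangle=o(\|r\|^2)\tag{2}$$
*as $M\to\infty$.*

**Proof.** Assume (2), and note that $\|r\|\to\infty$. Summing the identity
$$y_{n+1}^2-y_n^2=2\tau_ny_n(u_n-y_n)+\tau_n^2(u_n-y_n)^2$$
gives $\|u-y\|^2\le y_1^2+2\langle u,u-y\rangle$. Moreover,
$$\langle u,u-y\rangle=\langle u-r,u-y\rangle+\langle r,u-r\rangle+\langle r,r-y\rangle=o(\|r\|)\,\|u-y\|+o(\|r\|^2).$$
Hence $\|u-y\|$ and $\|r-y\|$ are both $o(\|r\|)$.

Let $I_k$ be the union of stretches $2k-1$ and $2k$. Put $e_n=|u_n-y_n|+|r_n-y_n|$ and $E_k=\sum_{I_k}\tau_ne_n$. The sequence $y$ varies by at most $E_k$ on $I_k$. Each of the two stretches contains a period with $|r_n-y_n|\le E_k$. Therefore $(1-1/\rho)R_{2k}\le3E_k$. By the Cauchy–Schwarz inequality,
$$\sum_{I_k}\tau_nr_n^2\le4R_{2k}^2\le\frac{144}{(1-1/\rho)^2}\sum_{I_k}\tau_ne_n^2.$$
Summing over $k$ contradicts $\|e\|=o(\|r\|)$. ∎

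**Example 3.** Let $f,g\in F_+$, and suppose that $r=f/g$ tends to zero while $r^2$ is not ABV. Put $\tau=\kappa g^2$, with $\kappa>0$ so small that $\tau\le1/2$, and let
$$\bar P=\begin{bmatrix}1-\tau r&\tau r&0\\ \tau(1-r)&1-\tau&\tau r\\0&\tau r^2&1-\tau r^2\end{bmatrix}.$$
The entries belong to $F$, since $\tau r=\kappa fg$ and $\tau r^2=\kappa f^2$. The steady-state distribution is $\frac12(1-r,r,1)$, which tends to $\pi^*=(\frac12,0,\frac12)$.

Apply Lemma 2 to $r^2$, and use $\bar P(d_k)$ for a stretch of $m=\lceil1/\tau(d_k)\rceil$ periods. Here $1\le m\tau\le2$, so $(1-\tau)^m\ge1/16$. Counting paths with at most one jump shows that the stretch ends in state 2 with probability at least $r(d_k)^2/16$, from every state. The chain is weakly ergodic by Lemma 1.

Suppose that $\mu_n\to\pi^*$. Put
$$y_n=2\mu_n(2),\qquad u_n=2r_n\mu_n(1)+2r_n^2\mu_n(3)\sim r_n.$$
The first two relations in (2) hold. The third follows by summing
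$$2[\mu_{n+1}(3)-\mu_n(3)]=\tau_n\,[r_ny_n-(1+o(1))r_n^2].$$
This contradicts Lemma 4. Thus either the chain is not strongly ergodic, or its limit differs from $\pi^*$. In the second case, Lemma 3 gives a slowed version that is weakly but not strongly ergodic.

**Theorem 1.** *Let $F$ be a closed class.*

(a) *If (A) fails, some two-state $F$-chain is weakly but not strongly ergodic.*

(b) *If (B) fails, there is such an $F$-chain with at most three states and all diagonal entries at least $1/2$. In particular, it is aperiodic.*

**Proof.** A bounded positive function that is not ABV either has no limit or tends to zero. For (a), use Example 1 with $g=1$, or Example 2. For (b), use Example 1 or Example 3. ∎

## 3. Weak and Strong Ergodicity: Sufficient Conditions

We now show that these examples exhaust the obstructions. The result is best stated for a single chain.

**Definition 3.** Let all $P(n)$ have the same pattern of zeros. A *monomial* is a product of integer powers of the positive entries, viewed as a sequence in $n$. The chain is *quadratically regular* if every monomial either tends to infinity or has an ABV square.

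Such a chain has a limit matrix $P^*$. The property is unaffected if the entries are multiplied by arbitrary factors tending to 1.

**Theorem 2.** *Let $\{P(n)\}$ be quadratically regular.*

(a) *If the chain is aperiodic, then $\lim_nP^{(m,n)}$ exists for every $m$.*

(b) *Suppose that the chain is weakly ergodic, and that either it is aperiodic or all its positive entries are ABV. Then it is strongly ergodic. Each $P(n)$ has a unique steady-state distribution $\pi(n)$, and the rows of $P^{(m,n)}$ converge to $\lim_n\pi(n)$.*

The proof uses two accuracies. Local equilibrium holds up to square summable errors, while flows must be controlled up to summable errors. We arrange that square summable errors enter the flows only through products of two of them.

We use a continuous time variable $t$. Inequalities are asserted for large times, with a threshold that may depend on $\epsilon$ and on other fixed parameters. Inequalities and absolute values are entrywise, and a scalar added to a vector is added to every component. Constants $C$ depend neither on time nor on $\epsilon$.

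Call $\sigma\ge0$ *square summable* if $\sum_n\sup_{[n,n+1)}\sigma^2<\infty$. Such functions tend to zero, and the product of two is dominated by an integrable function. The property is preserved by sums, by linear rescaling of time, and by taking suprema over windows of fixed length. The letter $\sigma$ always denotes a square summable function, and $\ell$ a nonnegative integrable one. Both may depend on $\epsilon$ and may change from line to line.

For bounded functions with $b\ge0$, write
$$a\prec b\quad\text{if, for every }\epsilon>0,\quad|a|\le\epsilon b+\sigma.$$
For bounded $a,b\ge0$, write $a\approx b$ if $a-b\prec b$. This is an equivalence relation. It is implied by $a\sim b$, and it respects sums, products and time shifts.

**Definition 4.** An *admissible family* $W$ consists of the zero function and a set of positive step functions of $t$, such that

(a) $W$ contains the positive constants and is closed under sums, products and division by positive members;

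(b) a positive step function asymptotically equal to a member is a member; and

(c) every bounded positive member has an ABV square.

Step functions have finitely many jumps in each bounded interval. For a bounded positive $w\in W$, fix $\hat w\sim w$ with $\hat w^2$ of bounded variation. Since $|\hat w(s)-\hat w(u)|^2\le|\hat w(s)^2-\hat w(u)^2|$, the oscillation of $\hat w$ on $[t-K,t+K]$ is square summable for every fixed $K$. Consequently,
$$\sup_{|u-t|\le K}|w(u)-w(t)|\prec w(t).\tag{3}$$

The next lemma concerns a stationary chain. Its point is that the bound is relative, even for entries that vanish at $P^*$. The proof uses loop erasure (Lawler 1980). Yao (2002) proves a related one-sided inequality in continuous time.

**Lemma 5.** *Let $j$ belong to an aperiodic subchain of a stochastic matrix $P^*$, and let $\epsilon>0$. There is a $K$ such that every stochastic $P$ sufficiently close to $P^*$ satisfies $|P^{K+1}_{ij}-P^K_{ij}|\le\epsilon P^K_{ij}$ for all $i$.*

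**Proof.** A walk from $i$ to $j$ decomposes uniquely into a self-avoiding path $\gamma=(i_0,\dots,i_m)$ from $i$ to $j$ and, at each $i_l$, a closed walk avoiding $i_0,\dots,i_{l-1}$. Let $u^l_k$ be the total probability of these closed walks of length $k$. Then
$$P^K_{ij}=\sum_\gamma P_{i_0i_1}\cdots P_{i_{m-1}i_m}\,c^\gamma_{K-m}(P),\qquad c^\gamma=u^0*\cdots*u^m,$$
where $*$ denotes convolution and $\gamma$ ranges over paths in the complete graph. Each $c^\gamma_k$ is continuous in $P$. It therefore suffices to show that, at $P^*$, every $c^\gamma$ has the following property:
$$\liminf_ka_k>0\quad\text{and}\quad a_{k+1}/a_k\to1.\tag{4}$$

If $i_l$ is the first vertex of $\gamma$ in the subchain of $j$, then $u^l_k=(P^*)^k_{i_li_l}$ has a positive limit, and so satisfies (4). Every other factor $u$ has $u_0=1$ and $0\le u_k\le1$. We check that convolution with such a factor preserves (4).

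Given $\delta>0$, choose $k_0$ with $|a_{k+1}-a_k|\le\delta a_k$ for $k\ge k_0$. Then
$$|(a*u)_{K+1}-(a*u)_K|\le\delta\,(a*u)_K+C_\delta\max_{K-k_0\le k\le K+1}u_k.$$
If $\sum u_k<\infty$, the maximum tends to zero, while $(a*u)_K\ge a_K$. If $\sum u_k=\infty$, the maximum is bounded, while $(a*u)_K\to\infty$. In both cases $a*u$ satisfies (4). ∎

**Lemma 6.** *Fix $\tau>0$. Let $P(t)$ be stochastic matrices with an aperiodic limit $P^*$ and with $P(t+\tau)\approx P(t)$. Let $x(t)\ge0$ be a bounded row vector with $x(t+\tau)\approx x(t)P(t)$. Then $x(t+\tau)\approx x(t)$.*

**Proof.** Rescale time so that $\tau=1$. For fixed $K$ we have $x(t+K)\approx x(t)P(t)^K$. Let $R$ and $T$ be the recurrent and the transient states of $P^*$. For $j\in R$ and $\epsilon>0$, Lemma 5 gives a $K$ with
$$|x_j(t+K+1)-x_j(t+K)|\le2\epsilon\,x_j(t+K)+\sigma(t).$$
This proves the assertion on $R$.

On $T$, put $A=P_{TT}$, $G=(I-A)^{-1}$, $b=x_RP_{RT}$ and $y=bG$. The matrix $G$ is bounded. The ratio $G_{ik}/G_{kk}$ is the probability of reaching $k$ from $i$ within $T$, so $G_{ik}G_{kj}\le G_{kk}G_{ij}$. Hence
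$$K\,GA^K\le\sum_{l\ge0}(l+1)A^l=G^2\le CG.$$
It follows that $y$ differs from $b\sum_{l<K}A^l$ by $yA^K\le(C/K)y$. The finite sum is invariant, up to $\approx$, under a unit time shift. Since $K$ is arbitrary, $y(t+1)\approx y(t)$. It remains to show that $x_T\approx y$.

Fix $K$ so that $yA^K\le y/8$ and the row sums of $A^K$ are at most $1/4$. Iterating $x_T(t+1)\approx x_TA+b$ gives
$$x_T(t+K)\approx x_TA^K+b\sum_{l<K}A^l=y+(x_T-y)A^K,$$
with the right side evaluated at $t$. Let $0<\epsilon\le1$, $\Delta=|x_T-y|$ and $\psi=(\Delta-\epsilon y)^+$. Using $y(t+K)\approx y(t)$, we obtain
$$\Delta(t+K)\le2\Delta A^K+\tfrac\epsilon4y+\sigma\le2\psi A^K+\tfrac\epsilon2y+\sigma\le2\psi A^K+\epsilon y(t+K)+\sigma.$$
Thus $\sum_j\psi_j(t+K)\le\frac12\sum_j\psi_j(t)+\sigma(t)$. Since $\psi$ is bounded, it is square summable. ∎

We next define a notion of solution that survives the removal of a time scale. Let $Q(t)=(q_{ij}(t))$ have zero row sums, with off-diagonal entries that are bounded members of an admissible family $W$. For a row vector $x$ and a set of states $D$, put $x_D=\sum_{i\in D}x_i$ and
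$$J_D=\sum_{i\in D,\ j\notin D}(x_iq_{ij}+x_jq_{ji}).$$
Thus $J_D$ is the gross flow across the boundary of $D$, while $xQ1_D$ is the net flow into $D$. For an interval $[s,t]$, write $[\phi]=\phi(s)+\phi(t)$. Let $\mathcal R$ denote any remainder of the form $\int_s^t\ell+[\sigma]$, with $\ell$ and $\sigma$ independent of $s$ and $t$.

**Definition 5.** A bounded step function $x(t)\ge0$ is an *approximate trajectory* of $Q$ if, for every $D$ and $\epsilon>0$, and all large $s\le t$,
$$\Big|x_D(t)-x_D(s)-\int_s^txQ1_D\Big|\le\epsilon\int_s^tJ_D+\epsilon[x_D]+\mathcal R.\tag{5}$$

**Proposition 1.** *Every approximate trajectory converges.*

**Proof.** We use induction on $N$. Put $\lambda=\sum_{i\ne j}q_{ij}$. If $\int^\infty\lambda<\infty$, then (5) gives the Cauchy criterion. This covers $N=1$.

Otherwise take $\int^t\lambda$ as the new time variable, which replaces $Q$ by $Q/\lambda$. Admissibility is preserved. Since $\lambda$ is bounded, each old unit interval meets a bounded number of new ones. Square summable functions therefore remain so, and (5) is preserved. We may thus assume that $\lambda=1$. Then $Q(t)$ tends to a limit $Q^*\ne0$.

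*Step 1: Local equilibrium.* Put $B=2I+Q$ and $H=\sum_{k<N}B^k$, so that $|Q|\le B$. The entries of $B$ are at most 2. Erasing loops from walks gives
$$B^l\le(2N)^lH.\tag{6}$$
For fixed $\tau>0$, both $\exp(\tau B)$ and $\exp(\tau Q)=e^{-2\tau}\exp(\tau B)$ therefore lie between two positive multiples of $H$.

In this step $Q$, $B$ and $H$ are evaluated at $t$. Apply (5) to singletons, and use (3) to freeze the rates on $[t,t+1]$. For every $\epsilon>0$, uniformly in $0\le\tau\le1$,
$$\Big|x(t+\tau)-x(t)-\int_0^\tau x(t+u)Q\,du\Big|\le\epsilon\Big(x(t)+x(t+\tau)+\int_0^\tau x(t+u)B\,du\Big)+\sigma(t).$$
For $\epsilon\le1/2$, the difference $\Delta(\tau)=|x(t+\tau)-x(t)\exp(\tau Q)|$ consequently satisfies
$$\Delta(\tau)\le3\int_0^\tau\Delta(u)B\,du+6\epsilon\,x(t)\exp(2B)+\sigma(t).$$
Gronwall's inequality yields
$$\sup_{0\le\tau\le1}|x(t+\tau)-x(t)\exp(\tau Q)|\prec x(t)H.\tag{7}$$

Fix $\tau\in(0,1]$ and let $P(t)=\exp(\tau Q(t))$. Its limit has a positive diagonal. Also $P(t+\tau)\approx P(t)$. Indeed, (3) gives this relation for the partial sums of $\exp(\tau B)$, and (6) makes the tails relatively small. By (7) and Lemma 6, $x\exp(\tau Q)\approx x$.

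Taking $\tau=1$ gives the first relation in
$$xH\le Cx+\sigma,\qquad xQ\prec x.\tag{8}$$
The second follows from $|xQ|\le\tau^{-1}|x\exp(\tau Q)-x|+C\tau\,xH$, since $\tau$ is arbitrary.

Finally, $|x\exp(\tau Q)-x|\le C|xQ|H$ uniformly in $\tau\le1$. Thus (7) and (8) give $\sup_{\tau\le1}|x(t+\tau)-x(t)|\prec x(t)$. Iterating, we find for every fixed $K$ that
$$x(s)\le2x(u)+\sigma(s)\qquad\text{whenever }|s-u|\le K.\tag{9}$$

*Step 2: The subchains of $Q^*$.* Let these be $S_1,\dots,S_m$. Since $Q^*\ne0$, we have $m<N$. Number the states so that $a\in S_a$ for $a\le m$. Let $R=\{1,\dots,m\}$ be this set of representatives, and let $T$ contain all other states. Write $\theta_j>0$ for the steady-state probability of $j$ within its subchain, and put $z_a=x_{S_a}$.

Sum $xQ\prec x$ over $S_a$. The rates out of $S_a$ tend to zero, so the inflow satisfies
$$\sum_{i\notin S_a,\ j\in S_a}x_iq_{ij}\prec z_a.\tag{10}$$
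Hence $\sum_{i\in S_a}x_iq^*_{ij}\prec z_a$ for $j\in S_a$. An irreducible generator is injective on row vectors with sum zero. Therefore
$$x_j\approx\theta_jz_a\qquad(j\in S_a).\tag{11}$$
Also $xQ^*\to0$, so $x_k\to0$ for each transient state $k$ of $Q^*$. It thus suffices to prove convergence of the vector $x'$ on $R$ given by $x'_a=x_a/\theta_a$. Note that $x'_a\approx z_a$.

Let $G=(-Q_{TT})^{-1}$. Expanding the cofactors in Cramer's rule gives
$$G_{kl}=\sum_\gamma q_\gamma\,\frac{\det(-Q_{T\setminus\gamma,\,T\setminus\gamma})}{\det(-Q_{TT})}.\tag{12}$$
Here $\gamma$ ranges over the self-avoiding paths from $k$ to $l$ in $T$, and $q_\gamma$ is the product of the rates along $\gamma$. Under $Q^*$ every state can reach $R$, so all these determinants have positive limits. The entries of $G$ are therefore bounded members of $W$.

Consider the stationary chain with generator $Q(t)$, started at $k$. Let $h^a_k(t)$ be the probability that the first representative it visits is $a$. For $k\in T$ this equals $\sum_{l\in T}G_{kl}q_{la}$, so it belongs to $W$. For $k\notin S_a$, expand by (12) and cut each path at its first entry into $S_a$. This gives
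$$h^a_k\le C\sum_{i\notin S_a,\ j\in S_a}H_{ki}\,q_{ij}.$$
By (8) and (10),
$$x_kh^a_k\prec z_a\qquad(k\notin S_a).\tag{13}$$

*Step 3: Weighted flow balance.* We claim that for every state $k$, every bounded $w\in W$ and every $\epsilon>0$,
$$\Big|\int_s^tw\,(xQ)_k\Big|\le\epsilon\int_s^twx_k+C[wx_k]+\mathcal R.\tag{14}$$
Assume $w>0$ and $\epsilon\le1$. Write $y=x_k$, $\varphi=(xQ)_k$ and $J=J_{\{k\}}$. Then $|\varphi|\le J\le\varphi+2y$.

Fix an integer $K\ge1/\epsilon$, and let $I_n=[nK,(n+1)K)$. Let $v_n$ be the infimum of $\hat w$ over $I_{n-1}\cup I_n\cup I_{n+1}$, and let $v=v_n$ on $I_n$. The function $\hat w-v$ is nonnegative and square summable. Moreover,
$$\sum_n|v_n-v_{n-1}|^2<\infty,\qquad|v_n-v_{n-1}|\le\inf_{I_n}\hat w.\tag{15}$$

Apply (5), with $D=\{k\}$, to each maximal subinterval of $[s,t)$ on which $v>\xi$. Integrating over $\xi>0$ gives
$$\Big|\int_s^tv\varphi\Big|\le\epsilon\int_s^t\hat wJ+\sum_{s<nK<t}|v_n-v_{n-1}|\,(2y+\sigma)(nK)+2[\hat wy]+\mathcal R.$$
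By (9), $y(nK)\le(2/K)\int_{I_n}y+\sigma(nK)$. By (15) and the Cauchy–Schwarz inequality, $\sum_n|v_n-v_{n-1}|\sigma(nK)<\infty$. Spreading the $n$th term of this series over $I_n$ produces an integrable function. Hence the terms with $I_n\subset[s,t]$ contribute at most $4\epsilon\int_s^t\hat wy+\mathcal R$. At most one other term occurs, and for it $t\in I_n$. By (9) and (15), it is at most $4\hat w(t)y(t)+\sigma(t)$.

Next, $|\varphi|\le\epsilon y+\sigma$ by (8). Therefore
$$|(w-v)\varphi|\le|w-\hat w|\,J+(\hat w-v)(\epsilon y+\sigma)\le\epsilon\hat w\,(J+y)+\ell,$$
because both $\hat w-v$ and $\sigma$ are square summable. Since $\hat w\le2w$, these estimates give
$$\Big|\int_s^tw\varphi\Big|\le C\epsilon\int_s^tw\,(J+y)+C[wy]+\mathcal R.$$
Finally, $\int wJ\le|\int w\varphi|+2\int wy$. For small $\epsilon$ the term $C\epsilon|\int w\varphi|$ can be absorbed on the left. This proves (14).

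*Step 4: Removal of the fast states.* Put
$$\hat Q=Q_{RR}+Q_{RT}GQ_{TR},\qquad q'_{ab}=\theta_a\hat q_{ab}.$$
Then $Q'$ has zero row sums, and its off-diagonal entries are bounded members of $W$. We show that $x'$ is an approximate trajectory of $Q'$.

Fix $D\subset R$, and let $J'_D$ be the corresponding gross flow for $x'$ and $Q'$. The column vector $h=\sum_{a\in D}h^a$ equals $1_D$ on $R$. It satisfies $Qh=0$ on $T$ and $Qh=\hat Q1_D$ on $R$. The vector $1-h$ plays the same role for $R\setminus D$. Define
$$U=\{i:\lim h_i>1/2\},\qquad w=|h-1_U|.$$
Each $w_i$ equals $h_i$ or $1-h_i$, and so belongs to $W$. Also $w=0$ on $R$, and
$$\min(h,1-h)\le w\le2\min(h,1-h).$$
The reduced net flow is
$$x'Q'1_D=xQh=xQ1_U+\sum_{k\in T}\pm\,w_k(xQ)_k.$$

On $\bigcup_{a\in D}S_a$ we have $h_k\to1$. For all other $k$, (13) gives $x_kh_k\prec x'_D$, and both $w_k$ and $1_U(k)$ are at most $2h_k$. Hence $x_U\approx x'_D$ and $xw\prec x'_D$. Applying (5) to $U$, and (14) to each $w_k$, we obtain
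$$\Big|x'_D(t)-x'_D(s)-\int_s^tx'Q'1_D\Big|\le\epsilon\int_s^t(J_U+xw)+C\epsilon[x'_D]+\mathcal R.\tag{16}$$

It remains to compare $J_U$ and $xw$ with $J'_D$. For $i\notin U$ we have $\sum_{j\in U}q_{ij}\le3\sum_{j\ne i}q_{ij}h_j$. The last sum equals $|q_{ii}|h_i\le w_i$ if $i\in T$, and equals $\sum_{b\in D}\hat q_{ib}$ if $i\in R$. The same argument, with $1-h$, applies to $i\in U$. Thus
$$J_U\le3(J'_D+xw).\tag{17}$$

Let $u=Gw$ on $T$, and $u=0$ on $R$. The entries of $u$ are bounded members of $W$. The ratio $G_{kl}/G_{ll}$ is the probability of reaching $l$ from $k$ before reaching $R$. Hence $G_{kl}h_l\le G_{ll}h_k$, and likewise for $1-h$. It follows that
$$u\le C\min(h,1-h)\le Cw.$$
On $T$ we have $Qu=-w$. For $a\in R\setminus D$, the bound $u\le Ch$ gives $(Qu)_a\le C\sum_{b\in D}\hat q_{ab}$. For $a\in D$, the bound $u\le C(1-h)$ gives $(Qu)_a\le C\sum_{b\in R\setminus D}\hat q_{ab}$. Therefore
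$$xw\le CJ'_D-xQu.$$
Apply (14) to each $u_k$, with a fixed tolerance so small that
$$\Big|\int_s^txQu\Big|\le\tfrac12\int_s^txw+C[xw]+\mathcal R.$$
We conclude that
$$\int_s^txw\le C\int_s^tJ'_D+C[xw]+\mathcal R.\tag{18}$$

Substitute (17) and (18) in (16), and use $xw\prec x'_D$. The result is (5) for $x'$ and $Q'$, with $C\epsilon$ in place of $\epsilon$. Since $m<N$, the induction hypothesis shows that $x'$ converges. ∎

**Proof of Theorem 2.** Put $L=1$ if the chain is aperiodic. Otherwise the positive entries are ABV by assumption, and we put $L=N!$. In both cases $(P^*)^L$ is aperiodic. Let $\mu_{n+1}=\mu_nP(n)$, with any starting period and distribution. We first show that $\mu_n$ converges along each residue class modulo $L$.

Fix a residue $k$. With $n=L\lfloor t\rfloor+k$, put
$$x(t)=\mu_n,\qquad\tilde P(t)=P(n)^L,\qquad Q(t)=\tilde P(t)-I.$$
Let $W$ consist of zero and all positive step functions that are asymptotically equal to a constant multiple of a monomial evaluated at $n$. The ratio of two monomials has a limit in $[0,\infty]$, so $W$ is closed under sums. It is therefore admissible, and it contains the entries of $\tilde P$.

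We have $x(t+1)=x(t)(\tilde P+E)$, where $E=P^{(n,n+L-1)}-P(n)^L$ has zero row sums. For every $\epsilon>0$,
$$|E|\le\epsilon\tilde P+\ell,\tag{19}$$
with $\ell$ constant on unit intervals, and hence also square summable. For $L=1$ this is trivial. Otherwise each positive entry $p$ satisfies $p\sim b$ with $b$ of bounded variation. Thus $|p(n+l)-p(n)|\le\epsilon p(n)+2|b(n+l)-b(n)|$ for $l<L$, and (19) follows by multiplying out.

By (3), (19) and Lemma 6, $xQ\prec x$. Since $E$ has zero row sums, (19) also gives $|xE1_D|\le\epsilon J_D+\ell$. This proves (5) for integer $s$ and $t$. Rounding arbitrary endpoints down changes the left side of (5) by at most $[\,|xQ1_D|\,]$, and $xQ1_D\prec x_D$. So $x$ is an approximate trajectory, and it converges by Proposition 1. The case $L=1$ proves (a).

Now assume weak ergodicity. As $n\to\infty$ with $n\equiv k\pmod L$, all rows of $P^{(m,n)}$ tend to a distribution $\nu_k$ that does not depend on $m$. Moreover, $\nu_{k+1}=\nu_kP^*$.

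Choose multiples $n_1<n_2<\cdots$ of $L$ so that the rows of $P^{(n_{l-1}+1,n_l)}$ are within $1/l$ of $\nu_0$. Form the slowed version that uses each $P(n_l)$ twice. Slowing preserves quadratic regularity, the limit matrix and the ABV property. Hence the new products also converge along residue classes. After $n_l+l-1$ factors their rows are within $1/l$ of $\nu_0$, and these indices visit every residue class infinitely often. The new products therefore converge, with rows $\nu_0$. This gives $\nu_0P^*=\nu_0$, so all $\nu_k$ coincide. The original chain is thus strongly ergodic.

All $P(n)$ have the same subchains, and two subchains would contradict weak ergodicity. Hence $\pi(n)$ is unique. By what we have just proved, every weakly ergodic slowed version is strongly ergodic. Lemma 3 now gives $\pi(n)\to\nu_0$. ∎

**Theorem 3.** (Main result.) *Let $F$ be a closed class.*

(i) *The following statements are equivalent:*

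- *condition (B) holds;*
- *every weakly ergodic aperiodic $F$-chain is strongly ergodic;*
- *for every aperiodic $F$-chain and every $m$, $\lim_nP^{(m,n)}$ exists.*

(ii) *Every weakly ergodic $F$-chain is strongly ergodic if and only if (A) and (B) hold.*

*Each of these statements about $F$-chains holds for all finite state spaces as soon as it holds for $N\le3$.*

**Proof.** Assume (B). A monomial of an $F$-chain has the form $(f/g)(c_n)$ with $f,g\in F_+$. By (B), $f/(f+g)$ converges. Thus $f/g$ either tends to infinity or is bounded, and in the second case its square is ABV. Every $F$-chain is therefore quadratically regular. Under (A), its positive entries are also ABV. Theorem 2 proves sufficiency.

A weakly ergodic chain with convergent products is strongly ergodic. The remaining assertions therefore follow from Theorem 1. ∎

The next example shows that the two thresholds differ, and that neither (A) nor (B) implies the other.

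**Example 4.** For $\beta>0$ let
$$r(c)=c^\beta\,(2+\sin(1/c)).$$
If $p\beta>1$, then $r^p$ has an integrable derivative. If $0<p\beta\le1$, then $r^p$ satisfies (1) along the points where the sine equals $\mp1$. Thus $r^p$ is ABV exactly when $p\beta>1$.

Let $F$ consist of the polynomials in $r$. Every member of $F_+$, and every bounded ratio of two members, is asymptotically a constant multiple of $r^j$ for some integer $j\ge0$. Theorem 3 gives the following answers.

| Range | Weak implies strong for all aperiodic $F$-chains | Weak implies strong for all $F$-chains |
|---|---|---|
| $\beta>1$ | yes | yes |
| $1/2<\beta\le1$ | yes | no |
| $0<\beta\le1/2$ | no | no |

At $\beta=1/2$, the $p$th power of every bounded ratio is ABV for every $p>2$. The exponent in (B) therefore cannot be increased.

Now keep $\beta=1/2$, and consider the class generated by $g=e^{-1/c}$ and $gr$. All its members have bounded derivatives, so (A) holds. Every ratio of positive members has a limit in $[0,\infty]$. Nevertheless (B) fails, and Example 3 provides a counterexample.

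## 4. Simulated Annealing with Nonmonotone Temperatures

Consider $N$ solutions with costs $f_1,\dots,f_N$, not all equal. From solution $i$, a neighbor $j$ is generated with probability $g_{ij}$. Assume that the graph of positive $g_{ij}$ is strongly connected. The move is always accepted if $f_j\le f_i$. Otherwise it is accepted in period $n$ with a positive probability $a_{ij}(n)$ that tends to zero.

This chain is aperiodic. Indeed, the cost is constant on each subchain of $P^*$, so the subchain is a proper subset of the solutions. One of its states has a neighbor outside it, which must be more expensive. That state has a positive diagonal entry in $P^*$. Furthermore, each diagonal entry of $P(n)$ is either constant or has a positive limit. Theorem 2 therefore yields the following result.

**Corollary 1.** *Suppose that every product of integer powers of the sequences $a_{ij}(n)$ either tends to infinity or has an ABV square. Then the method converges in distribution from every starting solution. If it is weakly ergodic, the limit is $\lim_n\pi(n)$.*

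Now take the exponential rule $a_{ij}(n)=e^{(f_i-f_j)/c_n}$, with integer costs. The temperatures $c_n>0$ tend to zero but need not be monotone. The classical test applies when $e^{-1/c_n}$ has bounded variation. The exact requirement concerns $e^{-2/c_n}$ instead.

A *resampling* of $\{c_n\}$ is a sequence $\{c_{k(n)}\}$, where $k(n)$ is nondecreasing and tends to infinity. It may omit or repeat temperatures, but it preserves their order.

**Corollary 2.** *The following statements about a positive sequence $c_n\to0$ are equivalent.*

(a) *The sequence $e^{-2/c_n}$ is ABV.*

(b) *For every problem as above with integer costs and the exponential rule, and every resampling of $\{c_n\}$, weak ergodicity implies strong ergodicity.*

*If (a) fails, then (b) fails for one fixed problem with four solutions, symmetric neighborhoods and uniform generation probabilities.*

**Proof.** Property (a) survives resampling, so it implies (b) by Corollary 1.

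Suppose that (a) fails. Arrange four solutions on a path, with costs $0,1,2,0$. With $r=e^{-1/c}$, the transition matrix is
$$\begin{bmatrix}1-r&r&0&0\\ \frac12&\frac{1-r}2&\frac r2&0\\0&\frac12&0&\frac12\\0&0&r^2&1-r^2\end{bmatrix}.$$
Its steady-state distribution is proportional to $(1,2r,2r^2,1)$ and tends to $\pi^*=(\frac12,0,0,\frac12)$.

Apply Lemma 2 to the sequence $e^{-2/c_n}$, viewed as a step function of $1/n$. This gives a resampling whose values $R_k$ of $r$ satisfy the hypotheses of Lemma 4. We may assume that $R_k\le1/3$. Use each value for two periods, and put $\tau_n=1/2$. Each stretch ends in state 2 with probability at least $R_k^2/2$, from every state. The chain is therefore weakly ergodic.

Suppose that $\mu_n\to\pi^*$. The first relation in (2) holds with
$$y_n=\mu_n(2),\qquad u_n=2r_n\mu_n(1)-r_ny_n+\mu_n(3).$$
Since $\mu_{n+1}(3)=r_ny_n/2+r_n^2\mu_n(4)=o(r_n)$, we have $u_n-r_n=o(r_n)+o(r_{n-1})$. This gives the second relation. The bounded sequence $z_n=\mu_n(4)+\mu_n(3)/2$ satisfies
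$$z_{n+1}-z_n=\tfrac14\,[r_ny_n-(1+o(1))r_n^2],$$
which gives the third. This contradicts Lemma 4. As in Example 3, either this chain or a slowed version of it is weakly but not strongly ergodic. ∎

For instance, start from $e^{-1/c_n}=(2+(-1)^n)/(4\sqrt n)$. Corollary 2 gives a temperature sequence along which $e^{-p/c}$ has bounded variation for every $p>2$, and under which the four-solution method forgets its starting solution but does not converge in distribution. By Corollary 1, this cannot happen when the variation is bounded for $p=2$.

Two questions remain. Theorem 3 characterizes classes of functions, so an individual chain may converge although its class violates (A) or (B). A useful necessary and sufficient test for individual chains would have to take their particular time scales into account. We have also kept the pattern of zeros fixed. It would be of interest to find the exact conditions when only the collection of subchains is fixed, as Anily and Federgruen allow.
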